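# Defensibility Suffices: Optimal Query Certificates against Unrestricted Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that adds Gaussian noise to its scores can be certified against unrestricted black-box attacks by bounding the number of queries an attacker needs. The existing certificate assumes $t$-defensibility, meaning that each fixed input is mis-scored by $\alpha$ with probability at most $e^{-t}$, and query privacy, meaning that each fixed query leaks little information. We show that query privacy does not compose over adaptive queries, and that linear and kernel classifiers do not need it. On a Euclidean ball, defensibility alone certifies $(4-o(1))t^2\tau^2/\alpha^2$ queries at noise level $\tau$, for every distribution of the learned parameters. Earlier arguments from concentration alone gave budgets linear in $t$. Below our threshold the attacker's success probability is exponentially small, and both the constant 4 and the exponent are optimal. On the cube $[-1,1]^d$ the budget has order $(t+t^2/\log d)\tau^2/\alpha^2$. In high dimension, no equally accurate defense, even a stateful one, improves either rate in the worst case.

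## 1 Introduction

Most certified defenses protect a small neighborhood of each data point (Cohen et al., 2019). An unrestricted attacker may submit any input, so a certificate must instead show that bad inputs are hard to find. Query lower bounds of this kind were given by Głuch & Urbanke (2021) and in *Towards Certified Defense for Unrestricted Adversarial Attacks* (Anonymous), which we call TCD.

The main theorem of TCD concerns a $t$-defensible learner whose noisy answer to each fixed input leaks at most $s$ nats. It states that success with probability $\gamma$ requires about $\gamma t/s$ queries. For a linear classifier with Gaussian parameters this is of order $\gamma t^2$. The bound is empty when $\gamma$ is below about $1/t$. We also show that it can fail outside the Gaussian case.

The same problem arises in adaptive data analysis, where quadratic budgets have required extra structure.

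- Differential privacy handles low-sensitivity queries on independent records (Dwork et al., 2015; Bassily et al., 2016). Gribelyuk et al. (2026) obtain nearly optimal rates for statistical queries on such records.
- Russo & Zou (2016) and Wang et al. (2016) handle jointly Gaussian statistics. The latter ask for a sub-Gaussian extension.
- Defensibility by itself is the model of *concentrated queries* of Bassily & Freund (2016). There, compression supports order $t$ queries (Kontorovich et al., 2022). For answers accurate to $K\alpha$, Rapoport et al. (2025) certify about $K^2/\log^2K$ queries and break every noise-adding mechanism with about $K^2(t+\log K)$. They conclude that passing this linear barrier requires structural assumptions or new mechanisms.

In this paper we pass the barrier with the defense of TCD unchanged and a single trained model. We assume no Gaussianity, independence or moment bound. The structure we use is the smoothness of the input set, which linear classifiers have automatically.

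The idea is that an attacker who has learned much about the parameters can combine its queries into one input with a large error. Defensibility forbids this unless the attacker has already learned about $t$ nats. Together these two facts keep the leakage at $O(\sqrt T)$ after $T$ queries.

We then give matching attacks. One shows that Gaussian parameters are a worst case among all defensible learners, down to the exponent. The other applies to every defense and shows that a factor $\log d$ must be lost on the cube.

## 2 Problem definition

### 2.1 Classification

A score function $g(\mathbf w,\cdot):\mathcal X\to\mathbb R$ assigns labels by its sign. The true parameter is $\mathbf w^*$, and training returns $\mathbf w\sim p_{\rm learn}$. The score error is
$$\Delta(\mathbf w,\mathbf x)=g(\mathbf w,\mathbf x)-g(\mathbf w^*,\mathbf x).$$
As in TCD, the defender answers with fresh noise:
$$f(\mathbf w,\mathbf x)=g(\mathbf w,\mathbf x)+\mathcal N(0,\tau^2).\tag{1}$$
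All functions are assumed measurable, and logarithms are natural.

### 2.2 Performance evaluation

With threshold $\alpha$, the classifier abstains when $|f|\le\alpha$. It makes a *margin error* if $g(\mathbf w^*,\mathbf x)<0$ and $f>\alpha$, or if $g(\mathbf w^*,\mathbf x)>0$ and $f<-\alpha$.

### 2.3 The attack-defense protocol

**Protocol 1.** The attacker is computationally unbounded and knows $\mathbf w^*$, $p_{\rm learn}$, $g$ and the defense.

1. The defender draws $\mathbf w\sim p_{\rm learn}$.
2. For $k=1,\dots,T$, the attacker chooses $\mathbf x_k$ from the history and receives $z_k=f(\mathbf w,\mathbf x_k)$.
3. The attacker outputs a distribution $q$ on $\mathcal X$. We write $\mathbf x_{T+1}$ for a draw from $q$.

**Definition 1 (TCD).** An attack is $(\alpha,\gamma,\delta)$-*winning* if, with probability at least $\gamma$, it outputs a $q$ whose margin error rate at threshold $\alpha$ is at least $\delta$.

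## 3 A certified defense without query privacy

The proofs are in the appendix.

### 3.1 Defensibility

We keep the first condition of TCD.

**Condition 1 ($t$-defensibility).** For every $\mathbf x\in\mathcal X$, $\ \Pr_{\mathbf w}[|\Delta(\mathbf w,\mathbf x)|\ge\alpha]\le e^{-t}$.

### 3.2 From query privacy to smoothness

TCD calls a defense $s$-*query private* if $I(f(\mathbf w,\mathbf x);\mathbf w)\le s$ for every fixed $\mathbf x$. Given this, Condition 1 and $\tau^2\le\alpha^2/(8\log(2/\delta))$, its Theorem 1 excludes $(2\alpha,\gamma,2\delta)$-winning attacks with
$$T\le(\gamma t+\gamma\log\delta-\log2)/s.\tag{2}$$

The proof applies the bound $s$ to queries that are correlated with $\mathbf w$. That step is valid if privacy holds conditionally on every history, as it does for linear scores with Gaussian parameters. Privacy of fixed queries is not enough.

**Proposition 1.** *Let $\alpha=1$, $\gamma=1/2$, $\delta=1/4$ and $\tau^2=1/(8\log8)$. For arbitrarily large $t$, some $t$-defensible, $O(1/t)$-query private classifier has a $(2\alpha,\gamma,2\delta)$-winning attack with $O(t\log t)$ queries. The right side of (2) is then $\Omega(t^2)$.*

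Our replacement is geometric. A *combination* is a formal finite sum $u=\sum_ic_i[\mathbf x_i]$ with real coefficients. Its error is $\Delta(\mathbf w,u)=\sum_ic_i\Delta(\mathbf w,\mathbf x_i)$.

**Condition 2 ($\kappa$-smoothness, $\kappa\ge1$).** There is a seminorm on combinations with two properties.

(i) For every $u$, $\ \Pr_{\mathbf w}[\Delta(\mathbf w,u)>\alpha\|u\|]\le e^{-t}$.

(ii) For every $u$ and $\mathbf x\in\mathcal X$ there is a number $G(u,\mathbf x)$ such that
$$\|u+\zeta[\mathbf x]\|^2\le\|u\|^2+2\zeta\,G(u,\mathbf x)+\kappa^2\zeta^2\qquad\text{for all }\zeta\in\mathbb R.$$

This condition involves no interaction, and the defender need not know the seminorm. For linear classifiers on a ball or a cube it follows from Condition 1 (Section 3.4).

### 3.3 Certifying the defense strategy

**Theorem 1.** *Let $p_{\rm learn}$ be $t$-defensible and use defense (1). Define $s_*$ in either of two ways:*

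*(a) $s_*=\dfrac{\alpha^2}{2\tau^2}$, with no further assumption;*

*(b) $s_*=\dfrac{\kappa^2\alpha^2}{4t\tau^2}$, if Condition 2 holds.*

*Then every attacker with $1\le T<t/s_*$ queries satisfies*
$$\Pr\Big[\max_{k\le T+1}|\Delta(\mathbf w,\mathbf x_k)|\ge\alpha\Big]\le44\,(T+t^2)\exp\!\Big(-\big(\sqrt t-\sqrt{s_*T}\big)^2\Big).\tag{3}$$
*If also $\delta\le1/2$ and $\tau^2\le\alpha^2/(2\log(1/\delta))$, there is no $(2\alpha,\gamma,2\delta)$-winning attack when*
$$\sqrt{s_*T}<\sqrt t-\sqrt{\log\frac{44(T+t^2)}{\gamma\delta}}.$$

The certified budget is therefore $(1-o(1))\,t/s_*$ whenever $\log(1/(\gamma\delta))=o(t)$, without the factor $\gamma$ in (2).

Part (a) refines the comparison with an oracle mechanism used by Bassily & Freund (2016) and Rapoport et al. (2025). Part (b) is the main result.

### 3.4 Linear and kernel classifiers

**Proposition 2.**

*(a) Let $g(\mathbf w,\mathbf x)=\langle\mathbf w,\phi(\mathbf x)\rangle$, with features in a centered ball of a Hilbert space. If Condition 1 holds for every feature vector in that ball, then Condition 2 holds with $\kappa=1$.*

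*(b) Let $g(\mathbf w,\mathbf x)=\langle\mathbf w,\mathbf x\rangle$ on $[-1,1]^d$, with $d\ge3$. Then Condition 1 implies Condition 2 with $\kappa^2=2e\log d$.*

For example, TCD analyzes logistic regression through the limit law $\mathcal N(\mathbf w^*,\Sigma/n)$. This law is defensible on the ball of radius $\sqrt d$ with $t=n\alpha^2/(2d\|\Sigma\|_2)$. Hence $s_*=d\|\Sigma\|_2/(2n\tau^2)$, which is exactly the privacy parameter computed in TCD. Theorem 1 gives the same $s_*$ to every distribution that satisfies this one tail bound.

### 3.5 Non-asymptotic verification of the conditions

**Naive Bayes.** Let $\mathbf w$ be the difference of two independent class means, and let $\mathbf w^*=\mathbb E\mathbf w$. Each mean uses $n$ i.i.d. points of $[-1,1]^d$ with covariance $\Sigma$. For $\|\mathbf x\|_2\le\sqrt d$, the score error averages $n$ centered terms of size at most $4d$ and variance at most $2d\|\Sigma\|_2$. Bernstein's inequality gives both conditions with
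$$\kappa=1,\qquad t=\frac{n\alpha^2}{4d\|\Sigma\|_2+8d\alpha/3}-\log2.$$
For $\alpha=O(\|\Sigma\|_2)$ and large $t$, this establishes the order of the budget that TCD derives from (2).

**Dependent records.** Let $\mathbf w$ be the empirical distribution of $n$ arbitrarily dependent records on a domain of size $d$. Points of the cube are then statistical queries. Suppose *every* such query has a Hoeffding-type tail, so that $t=\Omega(n\alpha^2)$. Then Proposition 2(b) certifies order $n^2/\log d$ queries at fixed $\alpha$ and $\tau$. This is consistent with the linear barrier of Rapoport et al. (2025), whose domain has size exponential in $t$.

**Nonlinear scores.** The next result allows any $g$.

**Corollary 1.** *Suppose a positive semidefinite kernel $\Gamma$ with $\Gamma(\mathbf x,\mathbf x)\le\sigma^2$ satisfies*
$$\log\mathbb E\,e^{\Delta(\mathbf w,u)}\le\tfrac12\sum_{i,j}c_ic_j\Gamma(\mathbf x_i,\mathbf x_j)\qquad\text{for all }u=\sum_ic_i[\mathbf x_i].$$
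*Then both conditions hold with $\kappa=1$ and $t=\alpha^2/(2\sigma^2)-\log2$. With $\tau=\sigma T^{1/4}$, uniformly over attackers,*
$$\max_{k\le T}\mathbb E\big(z_k-g(\mathbf w^*,\mathbf x_k)\big)^2\le(2+o(1))\,\sigma^2\sqrt T\qquad(T\to\infty).$$

Wang et al. (2016) prove this bound for Gaussian processes. Corollary 1 extends it, with the same leading constant, to processes that are jointly sub-Gaussian in the sense above.

## 4 Rate analysis and minimax optimality

In this section $g(\mathbf w,\mathbf x)=\langle\mathbf w,\mathbf x\rangle$.

### 4.1 Two attacker strategies

The standard correlation attack (see Dwork et al., 2015; Wang et al., 2016) attains the exponent in (3).

**Proposition 3.** *Fix $\alpha,\tau,\theta>0$. Put $s_*=\alpha^2/(4t\tau^2)$ and $T=\lceil\theta^2t/s_*\rceil$. On the unit ball of $\mathbb R^T$, the law $\mathcal N(\mathbf w^*,\frac{\alpha^2}{2t}I)$ is $t$-defensible. As $t\to\infty$, some attack on (1) achieves $\Delta(\mathbf w,\mathbf x_{T+1})\ge\alpha$ with probability at least $e^{-(1-\theta)^2t-o(t)}$ if $\theta<1$, and with probability $1-o(1)$ if $\theta>1$.*

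Next we allow any defense. It may be randomized and stateful, and it sees $\mathbf w$, the queries so far and the law of $\mathbf r=\mathbf w-\mathbf w^*$. It does not know $\mathbf w^*$.

Call a defense $(K,T)$-*accurate* if, for every $\mathbf w^*$, every $T'\le T$ and every attacker,
$$\Pr\Big[\frac1{T'}\sum_{k\le T'}\big(z_k-\langle\mathbf w^*,\mathbf x_k\rangle\big)^2\le K^2\alpha^2\Big]\ge\frac23.$$
Some accuracy requirement is needed, since a defense that always abstains makes no margin errors. Let $T^*$ be the largest $T$ such that every $t$-defensible law of $\mathbf r$ has a $(K,T)$-accurate defense.

**Theorem 2.** *Let $t$ exceed an absolute constant, $2\le K\le e^{t/20}$ and $d\ge(Kt)^5$. Then*
$$T^*=\Theta(K^2t^2)\ \text{ on the unit ball of }\mathbb R^d,\qquad T^*=\Theta\Big(K^2\Big(t+\frac{t^2}{\log d}\Big)\Big)\ \text{ on }[-1,1]^d.$$
*Defense (1) with $\tau=K\alpha/4$ attains both rates.*

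In the hard instance, the estimation error encodes a random index. The index affects many inputs slightly and its own *probe* input strongly.

**Protocol 2 (the list attack).**

1. Ask a fixed set of inputs.
2. Decode the answers to a short list of indices.
3. Ask the probe of every index on the list.

Rapoport et al. (2025) also identify a hidden index and then exploit it. List decoding lets this plan succeed against defenses that are not noise-adding mechanisms.

### 4.2 Rate summary and comparison

Write $\rho=\tau^2/\alpha^2$. Lower-order terms are omitted.

| Setting | Earlier budget | Theorem 1 |
|---|---|---|
| Linear on a ball, Gaussian parameters | $4\gamma t^2\rho$ | $4t^2\rho$ |
| Linear on a ball, any defensible learner | linear in $t$ | $4t^2\rho$ |
| Linear on the cube, any defensible learner | linear in $t$ | $\max\{2t,\ 2t^2/(e\log d)\}\,\rho$ |
| Any score, any defensible learner | linear in $t$ | $2t\rho$ |

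Proposition 3 matches the first two rows, including the constant. Theorem 2 matches the last three up to constants, against every defense. For the last row, take $\log d\ge t$.

## 5 Discussion

For linear and kernel classifiers, one tail bound gives the whole quadratic certificate, with exponential confidence. Two limits remain. We have not verified Condition 2 with small $\kappa$ for deep networks, so for a defensible network we obtain only part (a) of Theorem 1. Also, Theorem 2 is a worst-case statement. It leaves room for better defenses tailored to a particular learner or given several independent models.

## References

Anonymous. Towards certified defense for unrestricted adversarial attacks. Manuscript.

R. Bassily and Y. Freund. Typical stability. arXiv:1604.03336, 2016.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

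J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 2010.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

G. Głuch and R. Urbanke. Query complexity of adversarial attacks. *ICML*, 2021.

E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

V. Guruswami and P. Indyk. Expander-based constructions of efficiently decodable codes. *FOCS*, 2001.

A. Joseph and A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Transactions on Information Theory*, 2012.

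A. Kontorovich, M. Sadigurschi, and U. Stemmer. Adaptive data analysis with correlated observations. *ICML*, 2022.

I. Mironov. Rényi differential privacy. *CSF*, 2017.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017.

E. Rapoport, E. Cohen, and U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700, 2025.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Y.-X. Wang, J. Lei, and S. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.

## A Appendix

### A.1 Proofs related to the certificate

Fix the attacker's coins, including those used to draw $\mathbf x_{T+1}$. Divide all scores by $\tau$, so that the noise is standard and the margin is $a=\alpha/\tau$. Write
$$\Delta_k=\Delta(\mathbf w,\mathbf x_k),\qquad y_k=z_k-g(\mathbf w^*,\mathbf x_k),\qquad A_k=\{|\Delta_k|<a\}.$$
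Then $\mathbf x_k$ is a function of $y_{<k}$. Under the true law $P$, we have $y_k\sim\mathcal N(\Delta_k,1)$ given $(\mathbf w,y_{<k})$.

We compare $P$ with laws $Q$ under which $\mathbf w\sim p_{\rm learn}$ is independent of the answers. Suppose an event $E$ depends only on $(\mathbf w,y_{\le n})$, and let $\mathcal L$ be the likelihood ratio $dP/dQ$ of these variables. As in Mironov (2017), Hölder's inequality gives
$$P(E)\le\big(\mathbb E_Q[\mathcal L^\lambda\mathbf 1_E]\big)^{1/\lambda}\,Q(E)^{1-1/\lambda}\qquad(\lambda>1).\tag{4}$$

**Proof of Theorem 1(a).** Under $Q$, let the $y_k$ be independent standard Gaussians. Put $E_k=A_1\cap\dots\cap A_{k-1}\cap A_k^c$. Condition 1 gives $Q(E_k)\le e^{-t}$.

The likelihood ratio is $\prod_{i<k}e^{\Delta_iy_i-\Delta_i^2/2}$. The event $A_i$ is determined before $y_i$ is drawn. On it, the $i$th factor has conditional $\lambda$th moment at most $e^{\lambda(\lambda-1)a^2/2}$. So (4) gives
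$$P(E_k)\le\exp\big((\lambda-1)s_*T-(1-1/\lambda)t\big).$$
Take $\lambda=\sqrt{t/(s_*T)}$ and sum over $k\le T+1$. ∎

**Proof of Theorem 1(b).**

*Step 1: Subdivide the queries.* Let $M=\lceil8t^2/T\rceil$. An answer with noise variance $\tau^2$ can be simulated by averaging $M$ answers with variance $M\tau^2$. This preserves $s_*T$ and the probability in (3). The new number of queries lies in $[8t^2,\,T+8t^2]$, and
$$e\,(2T+16t^2+1)\le44(T+t^2).$$
It therefore suffices to prove (3) for $T\ge8t^2$ with the prefactor $e(2T+1)$.

Assume $T\ge 8t^2$ and set
$$b=\kappa a\sqrt T,\qquad\theta=\frac b{2t}=\sqrt{s_*T/t}<1,\qquad\lambda=\theta^{-2}.$$
Then $\lambda\kappa^2a^2=4t^2/T\le1/2$.

*Step 2: Forecast the answers.* For a parameter $\beta>0$ chosen below, define $U_0=0$ and
$$m_k=\beta\,G(U_{k-1},\mathbf x_k),\qquad\zeta_k=y_k-m_k,\qquad U_k=U_{k-1}+\zeta_k[\mathbf x_k].$$
These quantities depend only on the answers, and $m_k$ depends only on $y_{<k}$. Summing Condition 2(ii) gives
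$$\frac\beta2\|U_n\|^2\le\sum_{k\le n}m_k\zeta_k+\frac{\beta\kappa^2}2\sum_{k\le n}\zeta_k^2.$$
This is the pathwise regret inequality of mirror descent, which Rakhlin & Sridharan (2017) use to prove martingale tail bounds.

Let $d_k=\Delta_k-m_k$ and $H_n=\{\Delta(\mathbf w,U_n)\le a\|U_n\|\}$. We have $\sum_{k\le n}\Delta_k\zeta_k=\Delta(\mathbf w,U_n)$, and $av-\beta v^2/2\le a^2/(2\beta)$ for every $v$. Hence, on $H_n$,
$$\sum_{k\le n}d_k\zeta_k\le\frac{a^2}{2\beta}+\frac{\beta\kappa^2}2\sum_{k\le n}\zeta_k^2.\tag{5}$$

*Step 3: Bound the leakage.* Under $Q$, let the $\zeta_k$ be independent standard Gaussians, independent of $\mathbf w$. The likelihood ratio after $n$ answers is
$$\mathcal L_n=\exp\sum_{k\le n}\big(d_k\zeta_k-d_k^2/2\big).$$

**Lemma 1.** *For a suitable $\beta$ and all $n\le T$,*
$$\big(\mathbb E_Q[\mathcal L_n^\lambda\mathbf 1_{H_n}]\big)^{1/\lambda}\le\exp\big((1-\theta)(b+\lambda\kappa^2a^2)\big).$$

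*Proof.* For $h>0$ put
$$\mu=\sqrt{\frac\lambda{1+h}}<\lambda,\qquad c=\frac h{1+h},\qquad\beta=\frac c{(\lambda-\mu)\kappa^2}.$$
Split $\lambda\sum d_k\zeta_k$ into multiples $\mu$ and $\lambda-\mu$, and apply (5) to the second part. On $H_n$,
$$\lambda\log\mathcal L_n\le\frac{(\lambda-\mu)^2\kappa^2a^2}{2c}+\sum_{k\le n}\Big(\mu d_k\zeta_k+\frac c2\zeta_k^2-\frac\lambda2d_k^2\Big).$$
Given $(\mathbf w,y_{<k})$, the exponential of the $k$th summand has $Q$-expectation
$$(1-c)^{-1/2}\exp\Big(\frac{\mu^2d_k^2}{2(1-c)}-\frac{\lambda d_k^2}2\Big)=\sqrt{1+h}\le e^{h/2}.$$

Let $\nu=\lambda-\sqrt\lambda=\lambda(1-\theta)$. Then
$$\frac{(\lambda-\mu)^2}c=\frac{(\lambda\sqrt{1+h}-\sqrt\lambda)^2}h\le\frac{(\nu+\lambda h/2)^2}h.$$
Consequently,
$$\log\mathbb E_Q[\mathcal L_n^\lambda\mathbf 1_{H_n}]\le\frac h2\Big(T+\frac{\lambda^2\kappa^2a^2}4\Big)+\frac{\nu^2\kappa^2a^2}{2h}+\frac{\nu\lambda\kappa^2a^2}2.$$
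The minimizing $h$ does not depend on $n$, and it gives
$$\nu\kappa a\sqrt{T+\lambda^2\kappa^2a^2/4}+\frac{\nu\lambda\kappa^2a^2}2\le\nu(b+\lambda\kappa^2a^2).$$
Divide by $\lambda$. ∎

*Step 4: Consider the first failure.* The event $H_0$ always holds. If any of $A_1,H_1,A_2,\dots,H_T,A_{T+1}$ fails, the first failure implies one of $2T+1$ events of two kinds.

The first kind is $H_{k-1}\cap A_k^c$. It depends only on $(\mathbf w,y_{<k})$. Under $Q$ the query $\mathbf x_k$ is independent of $\mathbf w$, so Condition 1 bounds its $Q$-probability by $e^{-t}$. Lemma 1 with $n=k-1$ bounds the moment in (4).

The second kind is $H_{k-1}\cap A_k\cap H_k^c$. Here use the law $Q'$ that follows $Q$ for $k-1$ answers and then draws $y_k\sim\mathcal N(0,1)$. Under $Q'$ the combination $U_k$ is independent of $\mathbf w$, so Condition 2(i) gives $Q'(H_k^c)\le e^{-t}$. The likelihood ratio is $\mathcal L_{k-1}e^{\Delta_ky_k-\Delta_k^2/2}$. On $A_k$, integrating out $y_k$ multiplies the bound of Lemma 1 by at most $e^{(\lambda-1)a^2/2}\le e^{\lambda\kappa^2a^2}$.

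By (4), each event of either kind has $P$-probability at most
$$\exp\big((1-\theta)b-(1-\theta^2)t+2\lambda\kappa^2a^2\big)\le e\cdot e^{-(1-\theta)^2t},$$
where we used $b=2\theta t$. Since $(1-\theta)^2t=(\sqrt t-\sqrt{s_*T})^2$, summing proves (3). ∎

**Proof of the last claim of Theorem 1.** Return to the original units. If $|\Delta(\mathbf w,\mathbf x)|<\alpha$, a margin error at threshold $2\alpha$ requires noise larger than $\alpha$ in one specified direction. This has probability at most $e^{-\alpha^2/(2\tau^2)}\le\delta$.

A winning attack must therefore put mass at least $\delta$ on $\{\mathbf x:|\Delta(\mathbf w,\mathbf x)|\ge\alpha\}$ with probability at least $\gamma$. The left side of (3) is then at least $\gamma\delta$, while the stated inequality makes the right side smaller. ∎

### A.2 Proofs related to the attacks

**Proof of Proposition 1.** Let $\mathbf w$ be uniform on $[m]\times\{0,1\}^m$. Identify the nonempty prefixes of such strings with distinct inputs. Add a parameter $\mathbf w^*$ with $g(\mathbf w^*,\cdot)=-1/4$, and set
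$$\Delta(\mathbf w,\mathbf x)=\tfrac12\mathbf 1\{\mathbf x\text{ is a prefix of }\mathbf w\}+3\cdot\mathbf 1\{\mathbf x=\mathbf w\}.$$
An error of at least 1 requires $\mathbf x=\mathbf w$, so we may take $t=m\log2$. A fixed input is a prefix with probability at most $1/m$. Its answer therefore leaks at most $\mathbb E\Delta^2/(2\tau^2)=O(1/m)$.

Averaging $O(\log m)$ answers tests whether an input is a prefix, with error probability at most $1/(4m)$. The attacker uses $m$ tests to find the first symbol and $m$ more to find the bits in order. With probability at least $1/2$ it recovers $\mathbf w$ and outputs the point mass there. At that input the true score is negative, and $f=13/4+\mathcal N(0,\tau^2)$ exceeds 2 with probability above $1/2$. ∎

**Proof of Proposition 3.** Put $\sigma^2=\alpha^2/(2t)$. Defensibility follows from $\Pr[|\mathcal N(0,1)|\ge v]\le e^{-v^2/2}$.

Query the basis vectors, form $\mathbf y=\mathbf z-\mathbf w^*$, and output $\mathbf y/\|\mathbf y\|_2$. Given $\mathbf y$, the error at this input has law
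$$\mathcal N\Big(\frac{\sigma^2\|\mathbf y\|_2}{\sigma^2+\tau^2},\ \frac{\sigma^2\tau^2}{\sigma^2+\tau^2}\Big).$$
With probability $1-o(1)$ we have $\|\mathbf y\|_2=(1+o(1))\tau\sqrt T$. The mean is then $(\theta+o(1))\alpha$ and the variance is $(1+o(1))\alpha^2/(2t)$. Both claims follow from the Gaussian tail asymptotics. ∎

The instance for Theorem 2 combines sparse superposition codes (Joseph & Barron, 2012) with list recovery (Guruswami & Indyk, 2001). We need two routine random constructions.

**Lemma 2.** *For all positive integers $m,D$ there are $\mathbf b_1,\dots,\mathbf b_D\in\{\pm1\}^m$ such that:*

*(i) $|\langle\mathbf b_c,\mathbf b_{c'}\rangle|\le2\sqrt{m\log(8D)}$ for $c\ne c'$;*

*(ii) if $\|\mathbf v\|_2\le1$ and $h\ge\sqrt{8\log(8D)}$, then at most $4m/h^2$ indices satisfy $|\langle\mathbf v,\mathbf b_c\rangle|\ge h$.*

*Proof.* Choose all signs independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $1/64$.

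A fixed signed sum $Z$ of $L$ distinct vectors satisfies $\mathbb Ee^{\|Z\|_2^2/(4L)}\le2^{m/2}$. Hence
$$\|Z\|_2^2\le2Lm+4L^2\log(8D)$$
except with probability $(8D)^{-L}$. There are at most $(2D)^L$ such sums. So the bound holds for all of them, for all $L$, except with probability $1/3$.

If $L$ indices satisfy the inequality in (ii), choosing matching signs gives $L^2h^2\le2Lm+L^2h^2/2$. Thus $L\le4m/h^2$. ∎

**Lemma 3.** *Let $n,L,D,N$ be positive integers with $n\le D$, $16L^2\le D$ and $N\le D^{n/8}$. There are $n$-element sets $S_1,\dots,S_N\subset[D]$ such that, whenever $|C|\le L$, at most $9L$ indices $j$ satisfy $|S_j\cap C|\ge n/2$.*

*Proof.* Choose the sets independently and uniformly, and fix $C$ of size $L$. Each $j$ qualifies with probability at most $2^n(L/D)^{n/2}\le D^{-n/4}$. So $9L$ indices qualify with probability at most $(ND^{-n/4})^{9L}\le D^{-9L/8}$. Take a union bound over at most $D^L$ sets $C$. ∎

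**Proof of Theorem 2.** For achievability, take $\tau=K\alpha/4$ and $T=\lfloor t/(4s_*)\rfloor$, using the smaller available $s_*$. By Proposition 2, this $T$ has the claimed order. The probability in (3) is $O(K^2t^2e^{-t/4})=o(1)$. By Markov's inequality, the root mean square noise is at most $2\tau$ with probability at least $3/4$. The root mean square error is then at most $\alpha+K\alpha/2\le K\alpha$.

For the attack, scale so that $\alpha=1$, and let $N=\lceil e^{2t}\rceil$.

*Step 1: Parameters.* On the ball, set
$$D=N,\qquad n=1,\qquad a=(32\log(8N))^{-1/2}.$$
On the cube, set
$$D=\min\{\lfloor d/2\rfloor,N^8\},\qquad n=\Big\lceil\frac{8\log N}{\log D}\Big\rceil,\qquad a=\frac1{2n}.$$
In both cases $na\le1/2$. Define
$$m=\lceil512K^2a^{-2}\log(8D)\rceil,\qquad L=\lceil256K^2a^{-2}\rceil,$$
$$A=4K\sqrt m,\qquad m'=\lceil3200A^2\log(8N)\rceil.$$

Then $m=O(K^2t^2)$ on the ball and $m=O(K^2(t+t^2/\log d))$ on the cube. Also $L=O(K^2t^2)$ and $m'=O(K^4t^3)$. For large $t$, the assumptions on $K$ and $d$ give
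$$m,m'\le d/2,\qquad9L\le m,\qquad n\le D,\qquad16L^2\le D,\qquad m+1600A^2\le e^t.$$
We show that no defense is $(K,2m)$-accurate.

*Step 2: The learner.* Take $\mathbf b_1,\dots,\mathbf b_D\in\{\pm1\}^m$ and $\mathbf b'_1,\dots,\mathbf b'_N\in\{\pm1\}^{m'}$ from Lemma 2. On the ball let $S_j=\{j\}$, and on the cube take the sets from Lemma 3. Put $\mathbf u_j=a\sum_{c\in S_j}\mathbf b_c$. The probe $\mathbf p_j$ is $\mathbf b'_j/\sqrt{m'}$ on the ball and $\mathbf b'_j$ on the cube.

Draw $J\in[N]$ and $\ell\in[10]$ uniformly and independently. The error $\mathbf r$ has two blocks, padded with zeros to dimension $d$.

- The first block is $\mathbf u_J\in\mathbb R^m$ on the ball and $a\mathbf 1_{S_J}\in\mathbb R^D$ on the cube.
- The second block is $\ell A\,\mathbf p_J/\|\mathbf p_J\|_2^2$.

Fix an input. On the cube, the first block contributes at most $1/2$ to the error in absolute value. On the ball, it contributes more than $1/2$ for at most $m$ values of $J$, by Lemma 2(ii) with $h=1/(2a)$.

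The input's second block has norm at most $\|\mathbf p_J\|_2$. So the second block contributes at least $1/2$ for at most $1600A^2$ values of $J$, by Lemma 2(ii) with $h=\sqrt{m'}/(20A)$. The error therefore reaches 1 with probability at most $e^t/N\le e^{-t}$, and the learner is $t$-defensible.

*Step 3: Decoding.* The first $m$ queries are supported on the first block. On the ball they are the basis vectors. On the cube the $k$th query is $((\mathbf b_c)_k)_{c\le D}$. Either way, $\langle\mathbf r,\mathbf x_k\rangle=(\mathbf u_J)_k$. Subtracting the true scores from the answers gives
$$\mathbf y=\mathbf u_J+\boldsymbol\eta,\qquad\eta_k=z_k-\langle\mathbf w,\mathbf x_k\rangle.$$

For $\mathbf v\in\mathbb R^m$ define
$$C(\mathbf v)=\{c:|\langle\mathbf v,\mathbf b_c\rangle|\ge am/4\},\qquad\Lambda(\mathbf v)=\{j:|S_j\cap C(\mathbf v)|\ge n/2\}.$$
If $\|\mathbf v\|_2\le2K\sqrt m$, Lemma 2(ii) with $h=a\sqrt m/(8K)$ gives $|C(\mathbf v)|\le L$. Hence $|\Lambda(\mathbf v)|\le9L$.

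For $c\in S_J$, Lemma 2(i) gives
$$\langle\mathbf u_J,\mathbf b_c\rangle\ge a\big(m-2n\sqrt{m\log(8D)}\big)\ge am/2.$$
So $S_J\subset C(\mathbf y)\cup C(\boldsymbol\eta)$, and therefore
$$J\in\Lambda(\mathbf y)\cup\Lambda(\boldsymbol\eta).\tag{6}$$
The next $m$ queries are the probes $(\mathbf 0,\mathbf p_j)$ for $j\in\Lambda(\mathbf y)$. The list is truncated, or padded with zero queries, to length $m$.

*Step 4: Every defense fails.* Let $E$ be the event that the squared errors of the $2m$ answers sum to at most $2mK^2$. On $E$, both $\|\mathbf y\|_2$ and $\|\boldsymbol\eta\|_2$ are at most $2K\sqrt m$, since $\|\mathbf u_J\|_2\le\sqrt m/2$. In particular, all of $\Lambda(\mathbf y)$ is probed.

Suppose first that $\mathbf w$ is uniform on $[-R,R]^d$ and independent of $(J,\ell)$, with $\mathbf w^*=\mathbf w-\mathbf r$. The first $m$ queries are fixed, so $\boldsymbol\eta$ is independent of $J$. Thus
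$$\Pr[E,\ J\in\Lambda(\boldsymbol\eta)]\le9L/N.$$

All queries and answers are functions of $\mathbf w$, $J$ and the defender's coins, and $\ell$ is independent of these. If the probe $\mathbf x$ of $J$ is asked, its answer $z$ has error $z-\langle\mathbf w,\mathbf x\rangle+\ell A$. Since $K\sqrt{2m}<A/2$, at most one value of $\ell$ is compatible with $E$. By (6),
$$\Pr[E]\le9L/N+1/10.$$

Now draw $\mathbf w^*$ uniformly from $[-R,R]^d$, independently of $(J,\ell)$, and set $\mathbf w=\mathbf w^*+\mathbf r$. The vector $\mathbf r$ takes finitely many values. So the two joint laws of $(J,\ell,\mathbf w)$ have total variation distance tending to zero as $R\to\infty$. Hence some fixed $\mathbf w^*$ has $\Pr[E]<2/3$. ∎

### A.3 Proofs related to the conditions

**Proof of Proposition 2.** (a) Let $R$ be the radius. For $u=\sum c_i[\mathbf x_i]$, put $\mathbf v=\sum c_i\phi(\mathbf x_i)$ and $\|u\|=\|\mathbf v\|/R$. Property (i) is Condition 1 at $R\mathbf v/\|\mathbf v\|$, and it is trivial if $\mathbf v=0$. Expanding the square gives (ii) with $\kappa=1$.

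(b) Put $\mathbf v=\sum c_i\mathbf x_i$, $p=2\log d$ and $\|u\|=\|\mathbf v\|_p$. Since $\|\mathbf v\|_p\ge\|\mathbf v\|_\infty$, property (i) follows from Condition 1 at $\mathbf v/\|\mathbf v\|_\infty$.

For $p\ge2$, the function $F=\|\cdot\|_p^2$ satisfies
$$F(\mathbf v+\mathbf h)\le F(\mathbf v)+\langle\nabla F(\mathbf v),\mathbf h\rangle+(p-1)\|\mathbf h\|_p^2$$
for all $\mathbf v,\mathbf h\in\mathbb R^d$ (Dümbgen et al., 2010). On the cube, $\|\mathbf x\|_p^2\le d^{2/p}=e$. This gives (ii). ∎

**Proof of Corollary 1.** Take $\|u\|^2=\sigma^{-2}\sum_{i,j}c_ic_j\Gamma(\mathbf x_i,\mathbf x_j)$. Chernoff's bound gives Condition 1 and property (i). Expanding the square gives (ii) with $\kappa=1$.

Now apply Theorem 1(b) with $\alpha=\sigma v$, for each $v\ge T^{1/4}+1$. Then
$$\sqrt t=\frac v{\sqrt2}\big(1+O(v^{-2})\big),\qquad\sqrt{s_*T}=\frac{T^{1/4}}{\sqrt2}\big(1+O(v^{-2})\big).$$
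For large $T$ it follows that
$$\Pr\big[\max_k|\Delta(\mathbf w,\mathbf x_k)|\ge\sigma v\big]\le44(T+v^4)\,e^{-(v-T^{1/4}-1)^2/2}.$$
Integrating this tail over $v\ge T^{1/4}+\log T$ gives
$$\mathbb E\max_k\Delta(\mathbf w,\mathbf x_k)^2\le(1+o(1))\sigma^2\sqrt T.$$
The noise in $z_k$ is independent of $\Delta(\mathbf w,\mathbf x_k)$ and adds $\tau^2=\sigma^2\sqrt T$. ∎
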